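# The Exact Decay Exponent of a Modified Stochastic Approximation Procedure with Fading Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the procedure

$$x_{n+1}=x_n+\alpha_n g(x_n+\xi_{n+1}) \tag{1}$$

in $\mathbb R^d$. The $C^1$ function $g$ satisfies a sector condition and its derivative grows at most linearly. The predictable steps $\alpha_n$ tend to zero and have infinite sum, and $\{\xi_n\}$ is a martingale-difference whose conditional variance tends to zero. We bound the almost sure decay exponent of $x_n$ from below in terms of one series of conditional biases and variances. Under a Marcinkiewicz–Zygmund condition on the noise and a one-sidedness condition on the bias, we prove that the exponent equals either the abscissa of convergence of this series or a smaller real part of an eigenvalue of $-Dg(0)$. This gives a necessary and sufficient condition for exponential stability. For nonrandom steps and independent noise that excites the slowest modes, we determine which value occurs.

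## 1 Introduction

The method of Robbins and Monro [14] locates a root of a function from values observed with an additive error. In procedure (1), which arises in credibility theory, the error enters the argument of the function instead. A centred error then produces a bias as well as a fluctuation. Put $t_n=\sum_{i<n}\alpha_i$ and define the *decay exponent*

$$\Lambda=\sup\{\lambda>0:\ e^{\lambda t_n}x_n\to0\},\qquad \sup\emptyset=0. \tag{2}$$

Rodkina and Lynch [15] treated the scalar case with $Hu^2\le -ug(u)\le Lu^2$, bounded $g''$, $\sum\alpha_n=\infty$, $\sum\alpha_n^2<\infty$ and conditional variances $\eta_n\to0$. In our notation, their main theorem states that $\Lambda\ge H$ almost surely if

$$\sum_n\alpha_ne^{2Ht_n}\eta_{n+1}<\infty. \tag{3}$$

Much more is known for additive errors. Supermartingale arguments give almost sure upper bounds on the error; see Liu and Yuan [9], Karandikar and Vidyasagar [7], who allow time-varying bias and variance, and Liu, Xie and Zhang [10], who allow Markov noise. Pathwise methods give upper bounds in which the linearization competes with the noise [2, 3]. Laws of the iterated logarithm give exact rates under regularity assumptions on the steps and the noise [8, 11].

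The closest converse results are those of Chong, Wang and Kulkarni [4] and of Appleby and Lawless [1]. The former characterize a prescribed rate by conditions on the realized noise sequence. The latter characterize mean square exponential decay for linear equations with nonrandom forcing coefficients. We know of no result that computes $\Lambda$ from conditional moments for dependent noise with irregular steps and variances. One obstacle is that dependent series admit no general three-series criterion [5].

In this paper we give such a computation. In the scalar setting of [15], let $a=-g'(0)\ge H$ and

$$\gamma=\sup\Big\{\lambda>0:\ \sum_n\big(\alpha_ne^{\lambda t_n}+\alpha_n^2e^{2\lambda t_n}\big)\eta_{n+1}<\infty\Big\}. \tag{4}$$

We weaken $\sum\alpha_n^2<\infty$ to $\alpha_n\to0$ and prove the following in Theorem 5.

- The bound $\Lambda\ge\min(a,\gamma)$ always holds. For every nonlinear $g$ and all nonrandom steps and positive variances, some noise attains it.
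- If $g''(0)\ne0$ and the variables $\xi_n^2/\eta_n$ are conditionally uniformly integrable, then $\Lambda=\gamma$, except on an explicit subevent of $\{\gamma>a\}$ on which $\Lambda=a$. In particular, the conclusion of [15] holds **if and only if** $\gamma\ge H$.
- Under the same two assumptions, a series test decides whether $x_n$ decays at least as fast as the noiseless linearized procedure, with no loss in the exponent.

These statements rest on our main result, Theorem 3, which holds in $\mathbb R^d$ and needs no second derivative. The pathwise reduction in Theorem 2 is in the spirit of [2, 3, 4] and uses a Perron-type theorem of Pituk [13]. The principal new statements are the upper bounds on $\Lambda$. They come from an extension of a theorem of Gundy [6] to vector series with a drift (Lemma 4) and from a resampling argument (Theorem 4). All rates are measured on the scale $t_n$; we do not study slower rates when $\Lambda=0$.

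## 2 Definitions and Auxiliary Lemmas

We work on a probability space with a filtration $\{\mathcal F_n\}_{n\ge0}$ and write $E_n$, $P_n$ for conditioning on $\mathcal F_n$. Only conditional moments are required to be finite. The vector $x_0$ is $\mathcal F_0$-measurable, and $\xi_n\in\mathbb R^d$ and $\alpha_n>0$ are $\mathcal F_n$-measurable. Throughout the paper,

$$\alpha_n\to0,\qquad t_n\to\infty\qquad\text{a.s.} \tag{5}$$

It follows that $\sum\alpha_ne^{-\delta t_n}<\infty$ for every $\delta>0$. Implications between random statements are understood to hold outside a null set.

The *abscissa* of a series depending on $\lambda$ is the supremum of those $\lambda>0$ for which it converges, with $\sup\emptyset=0$. A sequence $w_n\ge0$ is *negligible* if, for every $T>0$,

$$\sup\Big\{\sum_{i=n}^{m-1}w_i:\ t_m-t_n\le T\Big\}\to0\qquad(n\to\infty).$$

We use Abel's inequality in the following form. If $\sum f_i$ converges and $c_i>0$ is nonincreasing, then $\sum c_if_i$ converges and

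$$\sup_{m\ge n}\Big|\sum_{i=n}^mc_if_i\Big|=o(c_n). \tag{6}$$

The first two lemmas are known; see [16, Chapter VII] and [13] respectively.

**LEMMA 1.** Let $\{Y_n\}$ be adapted.

(a) If $Y_n\ge0$, then $\sum E_nY_{n+1}<\infty$ implies $\sum Y_n<\infty$. The converse holds when the $Y_n$ are indicators.

(b) $\sum E_n|Y_{n+1}|^2<\infty$ implies that $\sum(Y_{n+1}-E_nY_{n+1})$ converges.

**LEMMA 2.** Let nonzero vectors $z_k$ satisfy $z_{k+1}=(B+B_k)z_k$, where $B$ is a fixed matrix and $\|B_k\|\to0$. Equivalently, let $z_{k+1}=Bz_k+o(|z_k|)$. Then $\lim|z_k|^{1/k}$ exists and is the modulus of an eigenvalue of $B$.

**LEMMA 3.** Let $T>0$ and let $A$ be a matrix with $\langle Au,u\rangle\ge0$ for all $u$. Suppose that $t_m-t_n\le T$ and

$$y_{i+1}=y_i-\alpha_iAy_i+p_i+f_i,\qquad |p_i|\le w_i|y_i|,\qquad n\le i<m.$$

Put $\delta=\max\alpha_i+\sum w_i$ and $F=\max_k|\sum_{i=n}^kf_i|$, with all indices in $[n,m)$. If $\delta\le1$, then

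$$|y_j-e^{-(t_j-t_n)A}y_n|\le C(\delta|y_n|+F),\qquad n\le j\le m,$$

where $C$ depends only on $A$ and $T$.

**PROOF.** Let $u_i=e^{-(t_i-t_n)A}y_n$. Since $\|e^{-sA}\|\le1$ for $s\ge0$, we have $|u_i|\le|y_n|$ and $|u_{i+1}-u_i+\alpha_iAu_i|\le\|A\|^2\alpha_i^2|y_n|$. Summation gives

$$|y_j-u_j|\le\sum_{i=n}^{j-1}(\alpha_i\|A\|+w_i)|y_i-u_i|+(1+\|A\|^2T)\delta|y_n|+F,$$

and the discrete Gronwall inequality finishes the proof. ∎

For $d=1$ and $b_n=0$, the next lemma is essentially Gundy's theorem [6]. It shows that a drift confined to a cone cannot cancel the fluctuations.

**LEMMA 4.** Let $Y_n\in\mathbb R^d$ be adapted, with $E_n|Y_{n+1}|^2<\infty$. Put $b_n=E_nY_{n+1}$, $D_{n+1}=Y_{n+1}-b_n$ and $v_n=E_n|D_{n+1}|^2$. Let $\Gamma$ be the event that $\sum Y_n$ has bounded partial sums and that, for some $\ell\in\mathbb R^d$ and $c>0$ depending on $\omega$,

$$\langle\ell,b_n\rangle\ge|b_n|,\qquad E_n|D_{n+1}|\ge c\sqrt{v_n}\qquad\text{for all large }n. \tag{7}$$

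Then $\sum(|b_n|+v_n)<\infty$ a.s. on $\Gamma$.

**PROOF.** We first show that $v_n$ and $b_n$ are bounded on $\Gamma$. Let $Y'$ be a conditionally independent copy of $Y_{n+1}$. For $s\ge0$, the Jensen and Cauchy–Schwarz inequalities give

$$E_n|D_{n+1}|\le E_n|Y_{n+1}-Y'|\le2s+2\sqrt{v_nP_n(|Y_{n+1}|>s)}.$$

Hence (7) yields $P_n(|Y_{n+1}|>c\sqrt{v_n}/4)\ge c^2/16$ for large $n$ with $v_n>0$. If $v_n$ were unbounded, then $\sum P_n(|Y_{n+1}|>R)$ would diverge for every integer $R$. By Lemma 1(a) this is impossible on $\Gamma$, where $Y_n$ is bounded. If $v_n$ is bounded and $b_n$ is not, Chebyshev's inequality gives the same contradiction.

Now fix positive integers $N,R$ and a vector $l\in\mathbb Q^d$. Put $S_n=\sum_{i=N}^{n-1}Y_{i+1}$. Let $\tau$ be the first $n\ge N$ at which one of the inequalities

$$|S_n|\le R,\quad |b_n|\le R,\quad v_n\le R,\quad\langle l,b_n\rangle\ge2|b_n|,\quad E_n|D_{n+1}|\ge\sqrt{v_n}/R$$

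fails. This is a stopping time. Since $l$ can be chosen with $|l-3\ell|\le1$, the countably many events $\{\tau=\infty\}$ cover $\Gamma$ up to a null set. It therefore suffices to bound, uniformly in $m$, the finite numbers

$$U_m=E\sum_{N\le n<m\wedge\tau}(|b_n|+v_n).$$

Let $\phi(s)=\sqrt{1+|s|^2}+\langle l,s\rangle$. The first term is 1-Lipschitz, so $\phi(S_n+b_n)\ge\phi(S_n)+|b_n|$ for $n<\tau$. There is also $c_R>0$ such that

$$\phi(s+y)\ge\phi(s)+\langle\nabla\phi(s),y\rangle+c_R\frac{|y|^2}{1+|y|},\qquad|s|\le2R,\quad y\in\mathbb R^d.$$

For $|y|\le1$ this holds because the Hessian of $\phi$ is positive definite, and convexity extends it to $|y|>1$. On $\{n<\tau\}$, the Cauchy–Schwarz inequality gives

$$E_n\frac{|D_{n+1}|^2}{1+|D_{n+1}|}\ge\frac{(E_n|D_{n+1}|)^2}{1+E_n|D_{n+1}|}\ge\frac{v_n}{R^2(1+\sqrt R)}.$$

Taking $s=S_n+b_n$ and $y=D_{n+1}$, we find a nonrandom $c'>0$ with

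$$E_n\phi(S_{n+1})\ge\phi(S_n)+c'(|b_n|+v_n)\quad\text{on }\{n<\tau\}.$$

Finally, $|S_{m\wedge\tau}|\le2R+\max_{N\le n<m\wedge\tau}|D_{n+1}|$, and the second moment of this maximum is at most $U_m$. Therefore

$$c'U_m\le E\phi(S_{m\wedge\tau})-1\le(1+|l|)\big(2R+\sqrt{U_m}\big),$$

so $\sup_mU_m<\infty$. ∎

## 3 Convergence of Solution

Let $g:\mathbb R^d\to\mathbb R^d$ be continuously differentiable. We assume that, for some constants $H,L,K>0$ and all $u$,

$$\langle u,g(u)\rangle\le-H|u|^2,\qquad|g(u)|\le L|u|, \tag{8}$$

$$\|Dg(u)\|\le K(1+|u|). \tag{9}$$

For the moment, the noise is only required to satisfy

$$E_n|\xi_{n+1}|<\infty,\qquad E_n|\xi_{n+1}|\to0\quad\text{a.s.} \tag{10}$$

Put $A=-Dg(0)$. Let $\Sigma$ be the set of real parts of the eigenvalues of $A$, and let $a=\min\Sigma$. By (8), we have $|g(u)|\ge H|u|$, $\langle Au,u\rangle\ge H|u|^2$ and $a\ge H$.

By (9) and continuity, for each $\varepsilon>0$ there is $K_\varepsilon$ with $\|Dg(u)+A\|\le\varepsilon+K_\varepsilon|u|$. Thus

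$$|g(u)-g(v)+A(u-v)|\le\big(\varepsilon+K_\varepsilon(|u|+|v|)\big)|u-v|. \tag{11}$$

Denote by $\sigma$ the abscissa of the random series

$$\sum_n\alpha_ne^{\lambda t_n}g(\xi_{n+1}). \tag{12}$$

By (6), this series converges for every $\lambda\in(0,\sigma)$.

**THEOREM 1.** Assume (8)–(10). Then $\Lambda\le\sigma$ a.s. On $\{\sigma>0\}$, the sequence $\alpha_n|\xi_{n+1}|$ is negligible and $x_n\to0$ a.s.

**PROOF.** Let $0<\mu<\lambda<\Lambda$. Summation by parts gives

$$\sum_{n<m}\alpha_ne^{\mu t_n}g(x_n+\xi_{n+1})=e^{\mu t_m}x_m-x_0-\sum_{n<m}(e^{\mu t_{n+1}}-e^{\mu t_n})x_{n+1}.$$

The right side converges because $x_n=O(e^{-\lambda t_n})$. By (11), replacing $g(x_n+\xi_{n+1})$ by $g(\xi_{n+1})$ changes the $n$th term on the left by

$$O\big(\alpha_ne^{-(\lambda-\mu)t_n}(1+|\xi_{n+1}|)\big).$$

These changes are summable by (10) and Lemma 1(a), simultaneously for all rational $\mu<\lambda$. Hence $\Lambda\le\sigma$.

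For rational $\lambda>0$, put $Z_{n+1}=\min(\alpha_n|\xi_{n+1}|,e^{-\lambda t_n})$. Then

$$\sum E_nZ_{n+1}^2\le\sum\alpha_ne^{-\lambda t_n}E_n|\xi_{n+1}|<\infty,\qquad E_nZ_{n+1}=o(\alpha_n).$$

By Lemma 1(b), $Z_{n+1}$ is negligible. On $\{\sigma>\lambda\}$ the terms of (12) tend to zero. Since $|g(u)|\ge H|u|$, we have $Z_{n+1}=\alpha_n|\xi_{n+1}|$ there for all large $n$. This proves the claim of negligibility.

To prove convergence, we show that for $0<\alpha\le H/(2L^2)$,

$$|x+\alpha g(x+\xi)|\le(1-\alpha H/9)|x|+C\alpha|\xi|, \tag{13}$$

where $C$ depends only on $H$ and $L$. Put $u=x+\xi$. If $|\xi|>H|u|/(2L)$, then $|u|$ and $|x|$ are bounded by a constant times $|\xi|$, and (13) follows. Otherwise $\langle x,g(u)\rangle\le-H|u|^2/2$ and $|x|\le3|u|/2$. In that case

$$|x+\alpha g(u)|^2\le|x|^2-\alpha H|u|^2/2\le(1-2\alpha H/9)|x|^2,$$

which again gives (13).

Let $n_k=\min\{n:t_n\ge k\}$, so that $t_{n_k}-k\to0$. On $\{\sigma>0\}$, negligibility and (13) give

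$$|x_{n_{k+1}}|\le(e^{-H/9}+o(1))|x_{n_k}|+o(1),\qquad\max_{n_k\le n\le n_{k+1}}|x_n|\le|x_{n_k}|+o(1).$$

Therefore $x_n\to0$. ∎

## 4 Exponential Stability

We first identify the possible values of $\Lambda$.

**THEOREM 2.** Assume (8)–(10). Almost surely, either $\Lambda=\sigma$, or

$$\Lambda<\sigma,\qquad\Lambda\in\Sigma\qquad\text{and}\qquad t_n^{-1}\ln|x_n|\to-\Lambda.$$

In particular, $\Lambda\ge\min(a,\sigma)$. Moreover, if (12) converges at some $\mu\in(0,a)$, then $e^{\mu t_n}x_n\to0$.

**PROOF.** If $\sigma=0$, then $\Lambda=0$ by Theorem 1. Otherwise, let (12) converge at $\mu>0$. Write (1) in the form of Lemma 3, with

$$f_i=\alpha_ig(\xi_{i+1}),\qquad p_i=\alpha_i\big(g(x_i+\xi_{i+1})-g(\xi_{i+1})+Ax_i\big),$$

and $w_i=|p_i|/|x_i|$, where $0/0=0$. By (11), for every $\varepsilon>0$,

$$w_i\le\alpha_i\big(\varepsilon+K_\varepsilon(|x_i|+2|\xi_{i+1}|)\big).$$

So $w_i$ is negligible by Theorem 1. Put $y_k=x_{n_k}$, with $n_k$ as above. Lemma 3 and (6) give, uniformly for $n_k\le n\le n_{k+1}$,

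$$x_n=e^{-(t_n-t_{n_k})A}y_k+o(|y_k|+e^{-\mu k}). \tag{14}$$

Thus $z_k=(y_k,e^{-\mu k})$ satisfies the hypothesis of Lemma 2 with $B=\operatorname{diag}(e^{-A},e^{-\mu})$. Hence $k^{-1}\ln|z_k|\to-\nu$, where $\nu\in\Sigma\cup\{\mu\}$ and $\nu\le\mu$.

Suppose that $\Lambda<\sigma$, and take $\mu\in(\Lambda,\sigma)$. If $\nu=\mu$, then (14) gives $\Lambda\ge\mu$, which is false. So $\nu<\mu$, $\nu\in\Sigma$ and $e^{-\mu k}=o(|y_k|)$. By (14), $|x_n|$ is comparable to $|z_k|$ for $n_k\le n\le n_{k+1}$. Therefore $t_n^{-1}\ln|x_n|\to-\nu$ and $\Lambda=\nu$.

For the last assertion, let $\mu<a$ and choose a norm in which $e^\mu e^{-A}$ has operator norm $q<1$. By (14), the norms $r_k$ of $e^{\mu k}y_k$ satisfy $r_{k+1}\le(q+o(1))r_k+o(1)$. So $r_k\to0$, and (14) gives $e^{\mu t_n}x_n\to0$. ∎

We now strengthen (10) to

$$E_n\xi_{n+1}=0,\qquad\eta_{n+1}:=E_n|\xi_{n+1}|^2<\infty,\qquad\eta_n\to0\quad\text{a.s.} \tag{15}$$

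Let $\beta_n=E_ng(\xi_{n+1})$ be the bias, and let $\lambda_*$ be the abscissa of

$$\sum_n\big(\alpha_ne^{\lambda t_n}|\beta_n|+\alpha_n^2e^{2\lambda t_n}\eta_{n+1}\big). \tag{16}$$

For the converse we need a Marcinkiewicz–Zygmund condition and a one-sidedness condition. Almost surely, there should be $c>0$ and $\ell\in\mathbb R^d$, which may depend on $\omega$, such that for all large $n$

$$E_n|\xi_{n+1}|\ge c\sqrt{\eta_{n+1}}, \tag{17}$$

$$\langle\ell,\beta_n\rangle\ge|\beta_n|. \tag{18}$$

**REMARK 1.** Condition (17) does not restrict how $\eta_n$ varies with $n$. It holds if $\xi_{n+1}=s_n\zeta_{n+1}$, where $s_n$ is an $\mathcal F_n$-measurable scalar and $\zeta_{n+1}$ is independent of $\mathcal F_n$, with a fixed centred law of finite variance. By Hölder's inequality, it also holds if $E_n|\xi_{n+1}|^p\le C\eta_{n+1}^{p/2}$ for some $p>2$.

For $d=1$, condition (18) says that $\beta_n$ is eventually nonnegative or eventually nonpositive. In any dimension, it holds by Jensen's inequality if each coordinate of $g$ is convex or concave. It also holds if $g$ is odd and the noise is conditionally symmetric.

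**THEOREM 3.** Assume (8), (9) and (15).

(a) We have $\Lambda\ge\min(a,\lambda_*)$ a.s. For each fixed $\lambda\in(0,a)$, convergence of (16) implies $e^{\lambda t_n}x_n\to0$.

(b) Assume also (17) and (18). Then $\sigma=\lambda_*$ a.s. Consequently, either $\Lambda=\lambda_*$, or $\Lambda<\lambda_*$ and $\Lambda\in\Sigma$. In particular, for $0<\lambda\le a$,

$$\Lambda\ge\lambda\iff\lambda_*\ge\lambda\qquad\text{a.s.}$$

**PROOF.** Let $\rho_n>0$ be $\mathcal F_n$-measurable, and put $Y_{n+1}=\alpha_n\rho_ng(\xi_{n+1})$. Since $E_n|g(\xi_{n+1})|^2\le L^2\eta_{n+1}$, Lemma 1(b) shows that $\sum Y_n$ converges whenever

$$\sum_n\big(\alpha_n\rho_n|\beta_n|+\alpha_n^2\rho_n^2\eta_{n+1}\big)<\infty. \tag{19}$$

Taking $\rho_n=e^{\lambda t_n}$ gives $\sigma\ge\lambda_*$, and (a) follows from Theorem 2.

For (b), put $G(u)=g(u)+Au$. By (11), $|G(u)|\le\varepsilon|u|+K_\varepsilon|u|^2$, so $E_n|G(\xi_{n+1})|=o(\sqrt{\eta_{n+1}})$. Also $\beta_n=E_nG(\xi_{n+1})$. Hence (17) gives, for large $n$,

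$$E_n|g(\xi_{n+1})-\beta_n|\ge HE_n|\xi_{n+1}|-2E_n|G(\xi_{n+1})|\ge\tfrac12Hc\sqrt{\eta_{n+1}}.$$

On the other hand, $E_n|g(\xi_{n+1})-\beta_n|^2\le L^2\eta_{n+1}$. Together with (18), these bounds verify (7). They also give $v_n\ge(Hc/2)^2\alpha_n^2\rho_n^2\eta_{n+1}$ for large $n$.

By Lemma 4, (19) therefore holds whenever $\sum Y_n$ has bounded partial sums. Taking $\rho_n=e^{\lambda t_n}$ with rational $\lambda$ gives $\sigma\le\lambda_*$. The remaining assertions follow from Theorem 2. ∎

We next decide the alternative for independent noise. Let $\Pi$ be the spectral projection of $A$ for the eigenvalues of real part $a$, and let $Q=I-\Pi$. Let $\{\xi_n'\}$ be a copy of $\{\xi_n\}$ independent of everything else, and put $\Delta_n=\xi_n-\xi_n'$. We assume that, for some constant $c>0$,

$$\limsup_{n\to\infty}P(G_n)>0,\qquad\text{where }G_n=\{|\Pi\Delta_n|>c|\Delta_n|\}. \tag{20}$$

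For $d=1$ this only requires $\limsup P(\xi_n\ne\xi_n')>0$. The next result resembles Pemantle's theorem on the avoidance of unstable points [12], but it needs no lower bound on the size of the noise.

**THEOREM 4.** Assume (8)–(10) and (20). Let the steps be nonrandom, and let $x_0,\xi_1,\xi_2,\dots$ be independent and generate the filtration. Then $\Lambda=\min(a,\sigma)$ a.s. If (15), (17) and (18) also hold, then

$$\Lambda=\min(a,\lambda_*)\quad\text{a.s.}$$

**PROOF.** By Theorems 2 and 3, it suffices to prove $\Lambda\le a$. Fix $b>a$ with $\Sigma\cap(a,b]=\emptyset$. We show that $\Gamma=\{\Lambda>b\}$ is null. Choose $T$ so large that, for $s\ge T$ and all $y$,

$$|e^{-sA}\Pi y|\ge2e^{-bs}|\Pi y|,\qquad|e^{-sA}Qy|\le\tfrac12e^{-bs}|Qy|.$$

For $r>0$, let $\Gamma_n$ be the part of $\Gamma$ on which $|\xi_n|\le r$, $\sup_{i\ge n-1}|x_i|\le r$, and

$$\sum_{i=j}^{m-1}\alpha_i|\xi_{i+1}|\le r\quad\text{whenever }j\ge n\text{ and }t_m-t_j\le T+1.$$

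By Theorem 1 and (10), $P(\Gamma\setminus\Gamma_n)\to0$. Let $x_i'$ and $\Gamma_n'$ be the solution and the event obtained when the single variable $\xi_n$ is replaced by $\xi_n'$. We claim that, for a sufficiently small fixed $r$, the event $\Gamma_n\cap\Gamma_n'\cap G_n$ is empty for all large $n$.

On this event put $y_i=x_i-x_i'$. By (11),

$$|y_n+\alpha_{n-1}A\Delta_n|\le\alpha_{n-1}(\varepsilon+4rK_\varepsilon)|\Delta_n|.$$

Also $|\Pi A\Delta_n|=|A\Pi\Delta_n|>Hc|\Delta_n|>0$. Taking first $\varepsilon$ and then $r$ small, we obtain

$$\Pi y_i\ne0,\qquad|Qy_i|\le M|\Pi y_i| \tag{21}$$

for $i=n$, where $M=1+4\|Q\|\|A\|/(Hc)$.

Choose $n=m_0<m_1<\cdots$ with $s_k=t_{m_{k+1}}-t_{m_k}\in[T,T+1]$. On each block $[m_k,m_{k+1})$, inequality (11) shows that $y_i$ satisfies the recursion of Lemma 3, with $f_i=0$ and

$$\sum w_i\le\varepsilon(T+1)+2rK_\varepsilon(T+2).$$

Decrease $\varepsilon$ and then $r$ if necessary, and take $n$ large. Lemma 3 then shows that, whenever (21) holds at $m_k$, both projections of $y_{m_{k+1}}-e^{-s_kA}y_{m_k}$ have norm at most $\frac12e^{-bs_k}|\Pi y_{m_k}|$. It follows that

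$$|\Pi y_{m_{k+1}}|\ge e^{-bs_k}|\Pi y_{m_k}|,\qquad|Qy_{m_{k+1}}|\le\tfrac{M+1}2e^{-bs_k}|\Pi y_{m_k}|.$$

So (21) holds at every $m_k$ by induction, and $e^{bt_i}y_i$ does not tend to zero. But both $x$ and $x'$ have decay exponent greater than $b$. This contradiction proves the claim.

Given $\kappa>0$, choose $N$ and $B\in\mathcal F_N$ with $P(B\triangle\Gamma)<\kappa$. For $n>N$, the event $B$ is independent of $G_n$ and is unchanged by the replacement of $\xi_n$. By the claim, for large $n$,

$$P(B)P(G_n)\le P(B\setminus\Gamma_n)+P(B\setminus\Gamma_n')=2P(B\setminus\Gamma_n)\le2\kappa+o(1).$$

Thus $(P(\Gamma)-\kappa)\limsup P(G_n)\le2\kappa$. Letting $\kappa\to0$ gives $P(\Gamma)=0$, and letting $b\downarrow a$ finishes the proof. ∎

We return to the scalar setting, with $\gamma$ given by (4). The decay of the noiseless linearized procedure is described by

$$\pi_n=\prod_{i<n}\max(1-a\alpha_i,\tfrac12).$$

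The maximum affects only finitely many factors, and $\ln\pi_n\sim-at_n$. We shall use the series condition

$$\sum_n\Big(\frac{\alpha_n}{\pi_n}+\frac{\alpha_n^2}{\pi_n^2}\Big)\eta_{n+1}<\infty \tag{22}$$

and, with $0/0=0$, the uniform integrability condition

$$\lim_{R\to\infty}\sup_n\frac{E_n\big[\xi_{n+1}^2\mathbf 1\{\xi_{n+1}^2>R\eta_{n+1}\}\big]}{\eta_{n+1}}=0\quad\text{a.s.} \tag{23}$$

Both kinds of noise in the first paragraph of Remark 1 satisfy (23).

**THEOREM 5.** Let $d=1$ and let $g$ be twice differentiable with $|g''|\le K$. Assume (8) and (15).

(a) We have $\Lambda\ge\min(a,\gamma)$ a.s. Whenever (22) holds, and in particular on $\{\gamma>a\}$, the limit $W=\lim x_n/\pi_n$ exists and is finite.

(b) Suppose that $g''(0)\ne0$ and that (23) holds. Then, almost surely, $x_n/\pi_n$ is bounded if and only if (22) holds, and

$$\Lambda=\begin{cases}a,&\text{if }\gamma>a\text{ and }W\ne0,\\ \gamma,&\text{otherwise.}\end{cases}$$

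(c) Suppose that $g$ is not linear. For any nonrandom steps satisfying (5) and any positive numbers $\eta_n\to0$, there are independent centred $\xi_n$ with variances $\eta_n$ such that $\Lambda=\min(a,\gamma)$ a.s.

**PROOF.** (a) Condition (9) holds with a larger constant. Taylor's formula gives $|\beta_n|\le K\eta_{n+1}/2$. So $\lambda_*\ge\gamma$, and Theorem 3(a) gives the first assertion.

On $\{\gamma>0\}$ we thus have $\Lambda>0$, whence $\sum\alpha_n|x_n|<\infty$. The Cauchy–Schwarz inequality gives $\sum\alpha_n\sqrt{\eta_{n+1}}<\infty$ there, so $\sum\alpha_n|\xi_{n+1}|<\infty$ by Lemma 1(a). Moreover,

$$|g(x+\xi)-g(\xi)+ax|\le K|x|(|x|+|\xi|).$$

Consequently, on $\{\gamma>0\}$ the sequence $X_n=x_n/\pi_n$ satisfies, for large $n$,

$$X_{n+1}=X_n+h_nX_n+f_n,\qquad f_n=\frac{\alpha_ng(\xi_{n+1})}{\pi_{n+1}},\qquad\sum|h_n|<\infty. \tag{24}$$

Suppose that (22) holds. Then $\gamma\ge a$, and (19) holds with the $\mathcal F_n$-measurable weights $\rho_n=1/\pi_{n+1}$. So $\sum f_n$ converges. Gronwall's inequality shows that $X_n$ is bounded, and (24) then shows that it converges.

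(b) Choose $R=R(\omega)$ so that the supremum in (23) is at most $1/2$. Then $\eta_{n+1}/2\le\sqrt{R\eta_{n+1}}\,E_n|\xi_{n+1}|$, which gives (17).

The function $g(u)+au-g''(0)u^2/2$ is $o(u^2)$ at zero and is bounded in modulus by $Ku^2$. Hence (23) and $\eta_n\to0$ give

$$\beta_n=\big(\tfrac12g''(0)+o(1)\big)\eta_{n+1}.$$

Thus (18) holds, and $\Lambda\le\sigma=\lambda_*=\gamma$.

If $X_n$ is bounded, then $\gamma\ge\Lambda\ge a$. By (24), $\sum f_n$ has bounded partial sums. The proof of Theorem 3(b) gives (19) with $\rho_n=1/\pi_{n+1}$, and (22) follows. The opposite implication is part (a).

The formula for $\Lambda$ is now clear if $\gamma\le a$, and also if $\gamma>a$ and $W\ne0$. Suppose that $\gamma>a$ and $W=0$, and take a rational $\delta\in(0,\gamma-a)$. Then (19) holds with $\rho_n=e^{\delta t_n}/\pi_{n+1}$, so $\sum e^{\delta t_n}f_n$ converges. Since $X_n=-\sum_{i\ge n}(h_iX_i+f_i)$, estimate (6) gives, for large $n$,

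$$\sup_{i\ge n}|X_i|\le\tfrac12\sup_{i\ge n}|X_i|+o(e^{-\delta t_n}).$$

Hence $\Lambda\ge a+\delta$. As $\Sigma=\{a\}$, Theorem 2 forces $\Lambda=\sigma=\gamma$.

(c) In each case below we take independent variables, independent of $x_0$, with the natural filtration. If $\gamma>a$, let $\xi_n=\pm\sqrt{\eta_n}$ with equal probabilities. Part (a) and Theorem 4 give $\Lambda=a$.

Let $\gamma\le a$. By part (a) and Theorem 1, it suffices to arrange that $\sigma\le\gamma$. Write $\gamma=\min(\gamma_1,\gamma_2)$, where $\gamma_j$ is the abscissa of $\sum(\alpha_ne^{\lambda t_n})^j\eta_{n+1}$.

If $\gamma_2\le\gamma_1$, use the same symmetric noise. The two values of $g(\xi_n)$ differ by at least $2H\sqrt{\eta_n}$. Suppose that (12) converges at $\lambda$ with positive probability. By the zero-one law it converges a.s. Subtracting an independent copy of the series and applying Lemma 4 with $b_n=0$, we get $\sum\alpha_n^2e^{2\lambda t_n}\eta_{n+1}<\infty$. So $\sigma\le\gamma_2$.

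If $\gamma_1<\gamma_2$, choose $u$ with $g(u)+au\ne0$. Let $\xi_n=u$ with probability $\eta_n/(u^2+\eta_n)$, and $\xi_n=-\eta_n/u$ otherwise. This variable is centred and has variance $\eta_n$, and

$$\beta_n\sim u^{-2}\big(g(u)+au\big)\eta_{n+1}.$$

For $\gamma_1<\lambda<\gamma_2$, the centred version of (12) converges while the series of its means diverges. So $\sigma\le\gamma_1$. ∎

**REMARK 2.** Condition (3) implies convergence of the series in (4) at $\lambda=H$, so Theorem 5(a) contains the main theorem of [15]. Under the hypotheses of that theorem we obtain more: $e^{Ht_n}x_n$ has a finite limit a.s. For $H<a$ this follows from Theorem 3(a). For $H=a$ it follows from Theorem 5(a), because $\pi_ne^{at_n}$ has a finite positive limit when $\sum\alpha_n^2<\infty$.

We end by computing the exponent for the two step sequences considered in [15], and by showing that the additional hypotheses of Theorems 3(b) and 4 cannot simply be omitted.

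**EXAMPLE.** In a) and b), let $g$ be as in Theorem 5(b). Let $\zeta_n$ be i.i.d., centred, of unit variance and independent of $x_0$, and let $q>0$.

a) Let $\alpha_n=1/(n+1)$ and $\xi_n=n^{-q/2}\zeta_n$. Then $\gamma=\min(q,(1+q)/2)$, and Theorems 4 and 5 give

$$\limsup_{n\to\infty}\frac{\ln|x_n|}{\ln n}=-\min\Big(a,\ q,\ \frac{1+q}2\Big)\quad\text{a.s.}$$

The theorem of [15] gives only the upper bound $-\min(H,q/2)$.

b) Let $\alpha_n=1/(n\ln n)$ and $\xi_n=(\ln n)^{-q/2}\zeta_n$ for $n\ge2$. Then $\gamma=q$ and $\Lambda=\min(a,q)$. Thus $\Lambda\ge H$ exactly when $q\ge H$, whereas (3) requires $q>2H$.

c) Independence cannot be omitted from Theorem 4. Let $g(u)=-u$, $x_0=1$, $\alpha_n=1/(n+4)$ and $\xi_{n+1}=x_n\epsilon_{n+1}/\sqrt{\alpha_n}$, where the $\epsilon_n$ are independent symmetric signs. Then

$$x_{n+1}=x_n(1-\alpha_n-\sqrt{\alpha_n}\,\epsilon_{n+1}).$$

Expanding the logarithm and using the strong law of large numbers, we get $t_n^{-1}\ln x_n\to-3/2$. Conditions (15), (17) and (18) hold, and $\Lambda=\lambda_*=3/2>a$.

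d) Neither (17) nor (18) can be omitted from Theorem 3(b). Let $\alpha_n=1/(n+1)$ and let the noise be independent.

First take $g(u)=-2u$. Let $\xi_n=\pm\sqrt n$ with probability $1/(2n^2)$ each, and $\xi_n=0$ otherwise. Then (18) holds and $\lambda_*=1$. But $\xi_n=0$ eventually, so $\sigma=\infty$ and $\Lambda\ge2$.

Next take $g$ satisfying (8) and (9), with $g(u)=-u+u^3$ for $|u|\le1/2$. Let $\xi_n=(-1)^nn^{-1/10}\zeta_n$, where the $\zeta_n$ are now i.i.d. and centred, with $|\zeta_n|\le1/2$ and $E\zeta_n^3\ne0$. Then (17) holds and $\lambda_*=3/10$. The biases alternate in sign, so (12) converges for $\lambda<3/5$. Hence $\Lambda\ge3/5$.

## References

[1] J. A. D. Appleby and E. Lawless, Mean square asymptotic stability characterisation of perturbed linear stochastic functional differential equations, arXiv:2304.08161.

[2] M. Benaïm, Dynamics of stochastic approximation algorithms, Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709, Springer, 1999, 1–68.

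[3] H.-F. Chen, Stochastic Approximation and Its Applications, Kluwer, 2002.

[4] E. K. P. Chong, I-J. Wang and S. R. Kulkarni, Noise conditions for prespecified convergence rates of stochastic approximation algorithms, IEEE Trans. Inform. Theory, 45(1999), 810–814.

[5] D. Gilat, On the nonexistence of a three series condition for series of nonindependent random variables, Ann. Math. Statist., 42(1971), 409.

[6] R. F. Gundy, The martingale version of a theorem of Marcinkiewicz and Zygmund, Ann. Math. Statist., 38(1967), 725–734.

[7] R. L. Karandikar and M. Vidyasagar, Convergence rates for stochastic approximation: biased noise with unbounded variance, and applications, arXiv:2312.02828.

[8] V. Koval and R. Schwabe, A law of the iterated logarithm for stochastic approximation procedures in $d$-dimensional Euclidean space, Stochastic Process. Appl., 105(2003), 299–313.

[9] J. Liu and Y. Yuan, Almost sure convergence rates analysis and saddle avoidance of stochastic gradient methods, J. Mach. Learn. Res., 25(2024), 1–40.

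[10] X. Liu, Z. Xie and S. Zhang, Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson–Moreau drift, arXiv:2605.07104.

[11] M. Pelletier, On the almost sure asymptotic behaviour of stochastic algorithms, Stochastic Process. Appl., 78(1998), 217–244.

[12] R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, Ann. Probab., 18(1990), 698–712.

[13] M. Pituk, More on Poincaré's and Perron's theorems for difference equations, J. Difference Equ. Appl., 8(2002), 201–216.

[14] H. Robbins and S. Monro, A stochastic approximation method, Ann. Math. Statist., 22(1951), 400–407.

[15] A. Rodkina and O. Lynch, Exponential stability of modified stochastic approximation procedure, Appl. Math. E-Notes, 2(2002).

[16] A. N. Shiryaev, Probability, 2nd ed., Springer, 1996.
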